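# When Is Learned Variance a Valid Penalty? Sharp Thresholds for MOPO with Linear-Gaussian Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based offline policy optimization (MOPO) has a performance guarantee when its reward penalty bounds the error of the learned dynamics. Its implementation instead penalizes the largest variance predicted by an ensemble, a quantity trained to measure noise. We determine when this penalty inherits the guarantee. We work in the large-sample limit, with well-specified Gaussian models whose mean and log-variance are linear in $d$ fixed features.

Suppose the noise level does not depend on the state or action. With $N$ bootstrap models, MOPO's penalty has a sharp threshold at $d\approx2\log N$. Below it, a suitable penalty coefficient gives loss $O(n^{-1/2})$ from $n$ samples, against every policy with bounded features. Above it, there is an MDP with unbounded actions on which every coefficient loses a constant fraction of the return, although half of the data uses the optimal action. Thus $e^{(1+o(1))d/2}$ models are necessary and sufficient.

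We also find how far the method can be improved. For $k$-dimensional states, the best threshold over all nondecreasing functions of the predicted variances is about $2k\log N$. If the resampling weights are also optimized, it is $kN/2$. Explicit rules attain both. If the noise level varies, no nondecreasing function guarantees vanishing loss at any fixed ensemble size, once $d$ exceeds a constant.

## 1 Introduction

A planner working in a model learned from logged data tends to exploit the model's mistakes. Yu et al. [17] address this by subtracting an error estimate from the reward. If the estimate is *admissible*, meaning that it bounds the model error everywhere, their algorithm MOPO competes with every policy along which the estimate is small.

The implemented algorithm trains an ensemble of Gaussian models and penalizes $\max_i\|\widehat\Sigma_i(s,a)\|_F$, where $\widehat\Sigma_i$ is the covariance predicted by member $i$. Its authors note that they have no guarantee for this choice. There is reason to doubt it: predicted variance estimates the noise of the environment, which need not be related to model error. Yet Lu et al. [11] found that it tracks model error about as well as ensemble disagreement does. This paper asks when a penalty built from learned variances can deliver MOPO's guarantee.

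Our starting point is that the variance head is itself an estimator. When it shares features with the mean head, the errors of the two heads grow in the same directions. The error in the variance has a random sign, but the ensemble maximum is too high whenever some member errs upward. If this happens in every direction, the maximum is the true noise level plus a term that dominates a multiple of the model error. A constant noise level has no effect on planning, so only this term matters. If instead all members err downward in some direction, the penalty rewards the planner for leaving the data.

We locate the transition between these cases and prove matching performance bounds on its two sides. It is governed by the statistical dimension of the cone generated by the resampling weights. Table 1 summarizes the results.

| Penalty | Bootstrap | Disjoint shards (the best scheme) |
|---|---|---|
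| Mean Frobenius norm (an ablation in [17]) | $O(1)$ | $O(1)$ |
| Largest Frobenius norm (MOPO) | $(2+o(1))\log N$ | $N/2$ |
| Best nondecreasing function of the variances | $(2+o(1))\,k\log N$ | $kN/2$ |

*Table 1: The critical feature dimension $d^\star$ in the model of Section 3, with constant noise. The transition occurs within $\sqrt d=\sqrt{d^\star}\pm O(1)$. In the first row we prove only failure.*

## 2 Related Work

**Pessimism with guarantees.** MOPO [17] and MOReL [9] assume access to a valid measure of model error. In linear models, an explicit elliptical confidence width provides one [3, 8]. Uehara and Sun [13] avoid pointwise error estimates by optimizing against a version space. Ensembles of perturbed *mean* predictors have guarantees in offline RL [12] and in bandits [7]. These results do not cover penalties computed from variance heads.

**Learned variance.** Abbas et al. [1] show empirically that learned variance can reveal error caused by limited model capacity. Our mechanism is different, since our model is well specified. Lu et al. [11] report rank correlations of 0.58–0.78 between MOPO's penalty and model error, against 0.58–0.79 for pairwise disagreement. We know of no earlier performance guarantee or ensemble-size threshold for this penalty.

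**Statistics and random geometry.** The asymptotics of log-linear variance regression are classical [6]. Convex hulls of estimates from disjoint subsamples are used as confidence regions in [10]. Wendel [16] computed the probability that independent symmetric points surround the origin, which is the geometry behind our threshold $kN/2$. Related capacity problems for clustered points are studied in [4]. Our geometric lemma applies Gordon's inequality [5] and the statistical dimension of Amelunxen et al. [2]. Our contribution is to reduce variance penalties to this geometry and to derive the resulting upper and lower bounds for policy optimization.

## 3 Preliminaries

We consider an MDP $M$ with state space $\mathbb R^k$, dynamics $T$, a known reward in $[0,1]$, discount $\gamma\in(0,1)$ and no terminal states. Let $H=1/(1-\gamma)$. Policies are stationary, and $\eta_M(\pi)$ is the expected discounted return. For a learned model $\widehat T$, put $\epsilon_u(\pi)=\mathbb E_{\pi,\widehat T}\sum_{\ell\ge0}\gamma^\ell u(s_\ell,a_\ell)$.

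A policy is *$\zeta$-optimal for the penalty $b$* if its return under $\widehat T$ and the reward $r-b$ is within $\zeta$ of the supremum. Adding a constant to $b$ does not change this notion.

We use the following form of Theorem 4.4 of [17]. If $\tilde u(s,a)\ge D_{\rm TV}(\widehat T(s,a),T(s,a))$ everywhere and $\hat\pi$ is $\zeta$-optimal for $\gamma H\tilde u$, then
$$\eta_M(\hat\pi)\ge\eta_M(\pi)-2\gamma H\,\epsilon_{\tilde u}(\pi)-\zeta\qquad\text{for all }\pi.\tag{1}$$
It is stated there for $\zeta=0$. The general case follows by applying their bound $|\eta_{\widehat M}-\eta_M|\le\gamma H\epsilon_{\tilde u}$ to $\hat\pi$ and to $\pi$.

We study MOPO's two-head network with its last hidden layer held fixed.

**Assumption 1.** There is a known feature map $\phi(s,a)\in\mathbb R^d$. Given $(s,a)$, the coordinates of the next state are independent Gaussians with
$$\mu_j(s,a)=\langle\theta_j,\phi(s,a)\rangle,\qquad\log\sigma_j^2(s,a)=\langle v_j,\phi(s,a)\rangle .$$
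Each $(\theta_j,v_j)$ is interior to a known compact set $\Theta\subset\mathbb R^{2d}$. The data are $n$ independent transitions with $(s,a)\sim\nu$. Under $\nu$, the features are bounded and $\Lambda=\mathbb E_\nu[\phi\phi^\top]$ is invertible.

Features outside the support of $\nu$ are unrestricted. We write $\Sigma=\operatorname{diag}(\sigma_j^2)$. The noise is *$h$-flat* if each $\log\sigma_j^2$ varies by at most $h$ over all state-action pairs. Constant noise is the case $h=0$. We always take $h\le1$.

**Ensembles.** A *resampling scheme* is a nonnegative random vector $(\omega_1,\dots,\omega_N)$ with $\mathbb E\omega_i=1$ and $L^2:=\max_i\mathbb E\omega_i^2<\infty$. Each transition receives its own copy, independent of everything else. Member $i$ maximizes the $\omega_i$-weighted log-likelihood over $\Theta^k$, which gives $\hat\mu_{ij}$, $\hat\sigma_{ij}^2$ and $\widehat\Sigma_i$. As in MOPO, $\widehat T$ is the uniform mixture of the members. Two schemes are of particular interest.

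- In the *bootstrap*, the $\omega_i$ are independent Poisson variables with mean one, so $L^2=2$.
- With *disjoint shards*, one uniformly chosen member has weight $N$ and the rest have weight zero, so $L^2=N$.

**Penalties.** Fix a reference pair $(s_\circ,a_\circ)$ and define
$$u_F=\max_i\|\widehat\Sigma_i\|_F,\qquad u_{\rm avg}=\frac1N\sum_i\|\widehat\Sigma_i\|_F,\qquad u_\infty=\max_{i,j}\frac{\hat\sigma_{ij}^2}{\hat\sigma_{1j}^2(s_\circ,a_\circ)}.$$
The first two are from [17]. A *monotone penalty* has the form $b(s,a)=\Psi\big((\hat\sigma_{ij}^2(s,a))_{i,j}\big)$, where $\Psi\ge0$ is measurable and nondecreasing in each argument. The function $\Psi$ may depend on the data. Nonnegative multiples of all three penalties are monotone.

**Asymptotics.** The MDP, $\nu$ and the scheme are fixed as $n\to\infty$. Fix $t>0$. An event holds *with $t$-confidence* if the limit inferior of its probability is at least $1-3e^{-t^2/2}$. We write $|\cdot|$ for the Euclidean norm and set
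$$x(s,a)=(n\Lambda)^{-1/2}\phi(s,a),\qquad w=|x|,\qquad B=\sqrt2L\big(\sqrt d+\sqrt{2\log(Nk)}+t\big).$$
The function $w$ is the usual elliptical width.

## 4 Learned Variance as an Error Estimator

We first describe the errors of the variance heads (Section 4.1) and then turn them into a guarantee (Section 4.2). Proofs are in Appendix B.

### 4.1 Quantifying the uncertainty: from the resampling weights to a cone

Regard $1,\omega_1,\dots,\omega_N$ as square-integrable random variables. Let $c_0,c_1,\dots,c_N\in\mathbb R^m$ be their coordinates in an orthonormal basis of their span. For $i,i'\ge1$,
$$|c_0|=1,\qquad\langle c_0,c_i\rangle=1,\qquad\langle c_i,c_{i'}\rangle=\mathbb E[\omega_i\omega_{i'}].$$
Let $\underline\sigma_j=\inf_{s,a}\sigma_j(s,a)$, and normalize the estimation errors as
$$V_{ij}=(n\Lambda/2)^{1/2}(\hat v_{ij}-v_j),\qquad U_{ij}=(n\Lambda)^{1/2}(\hat\theta_{ij}-\theta_j)/\underline\sigma_j .$$
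At every state-action pair we then have the exact identities
$$\log(\hat\sigma_{ij}^2/\sigma_j^2)=\sqrt2\langle V_{ij},x\rangle,\qquad(\hat\mu_{ij}-\mu_j)/\underline\sigma_j=\langle U_{ij},x\rangle.\tag{2}$$

**Lemma 1 (Limit law).** Under Assumption 1 with $h$-flat noise, jointly over $i$ and $j$,
$$(V_{ij},U_{ij})\Rightarrow(G_j^\top c_i,\ A_j\widetilde G_j^\top c_i).$$
Here $G_j,\widetilde G_j$ are independent $m\times d$ standard Gaussian matrices, and $A_j=\Lambda^{1/2}\Lambda_j^{-1/2}/\underline\sigma_j$ with $\Lambda_j=\mathbb E_\nu[\phi\phi^\top/\sigma_j^2]$. Moreover $\|A_j\|_{\rm op}^2\le e^h$, and $A_j=I$ when $h=0$.

Let $C$ be the convex cone generated by $c_1,\dots,c_N$, and let $\Pi_C$ be the projection onto it. The *diversity* of the scheme is the statistical dimension
$$\psi=\mathbb E|\Pi_Cg|^2,\qquad g\sim\mathcal N(0,I_m).$$

**Lemma 2 (Diversity).** Every scheme satisfies
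$$\tfrac12\le\psi\le\min\big\{N/2,\ 1+(L^2-1)(2\log N+1)\big\}.$$
Disjoint shards have $\psi=N/2$. The bootstrap has $\psi=(2+o(1))\log N$ as $N\to\infty$.

Bootstrap members share the sampling error of the original dataset, which is why their diversity grows so slowly. The next lemma shows that $p$ independent variance heads per member cover about $p\psi$ dimensions.

**Lemma 3 (Transition).** Let $G_1,\dots,G_p$ be independent standard Gaussian matrices with $m$ rows. Each conclusion below holds with probability at least $1-e^{-t^2/2}$.

(a) Suppose the matrices have $d$ columns and $\rho:=\sqrt{p\psi}-\sqrt d-t-1>0$. Then $\max_{i,j}\langle G_j^\top c_i,x\rangle\ge\rho|x|/\sqrt p$ for all $x\in\mathbb R^d$.

(b) Suppose they have $d-1$ columns and $\sqrt d\ge\sqrt{p\psi}+t+3$. Let $f\sim\mathcal N(0,I_{d-1})$ be independent of them. Then some unit vector has inner product at most $-2/\sqrt{p+1}$ with $f$ and with every $G_j^\top c_i$, $i\ge1$.

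### 4.2 Policy optimization on variance-penalized MDPs

**Theorem 1.** Suppose Assumption 1 holds with $h$-flat noise. Let $(u,p,u_0)$ be either $(u_F,\,1,\,\|\Sigma(s_\circ,a_\circ)\|_F)$ or $(u_\infty,\,k,\,1)$. Assume $\rho=\sqrt{p\psi}-\sqrt d-t-1>0$, and set
$$K=\frac{2L\sqrt k\,(\sqrt k+\sqrt d+t)}{\rho},\qquad h_n=h+Bw(s_\circ,a_\circ),\qquad\tilde u=K\Big(\frac{e^{h_n}u}{u_0}-1\Big).$$
With $t$-confidence, at all state-action pairs,
$$D_{\rm TV}(\widehat T,T)\le\tilde u\le K\big(e^{2h_n+Bw}-1\big).\tag{3}$$
On this event, every $\hat\pi$ that is $\zeta$-optimal for $\lambda u$, with $\lambda=\gamma HKe^{h_n}/u_0$, satisfies (1).

In particular, suppose $|\Lambda^{-1/2}\phi|\le R$ at the reference pair and at every state with the actions that $\pi$ takes there. Then
$$\eta_M(\pi)-\eta_M(\hat\pi)\le2\gamma H^2K\big(e^{2h+3BR/\sqrt n}-1\big)+\zeta.\tag{4}$$

**Interpretation.** Below the threshold, an affine function of MOPO's penalty is admissible. For constant noise and $\zeta=0$, the right side of (4) is $O(n^{-1/2})$, however poorly the data cover the other actions. The penalty works here even though the true variance says nothing about where the model is wrong.

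For any fixed $\varepsilon>0$ and large $d$, a bootstrap ensemble of size $e^{(1/2+\varepsilon)d}$ meets the condition for $u_F$. Two changes reduce this requirement. With disjoint shards, $(2+\varepsilon)d$ members suffice. Replacing $u_F$ by $u_\infty$ multiplies the critical dimension by $k$, because each state coordinate then acts as a separate ensemble. If $k\ge(2+\varepsilon)d$, a single model suffices.

## 5 Lower Bounds

We now answer three questions. Is the threshold for $u_F$ necessary? Can any monotone penalty improve on $u_\infty$? Is the dependence on $h$ necessary?

All examples have one form. The action space is $\mathbb R^{d-1}$ and $\phi(s,a)=(1,a)$. The next state is $\mathcal N(0,\Sigma)$ for every action, with $\Sigma$ diagonal and $\Sigma_{11}=1$. For a set $J\subset\mathbb R$, the reward is
$$r(s,a)=\Delta\,\mathbf 1\{a=0\}+\tfrac12\,\mathbf 1\{s^{(1)}\in J\},$$
where $s^{(1)}$ is the first coordinate of $s$. The optimal policy $\pi^\star$ always plays $0$. The behavior policy plays $0$ with probability $1/2$, and otherwise plays a uniform point of $\{\pm\sqrt2\}^{d-1}$. Initial states and logged states follow its stationary law $P_0$.

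An example *defeats a class of penalties with gap $\Delta$* if the following holds with $t$-confidence. Simultaneously for every penalty in the class, every $\zeta\ge0$ and every $\zeta$-optimal $\hat\pi$,
$$\eta_M(\pi^\star)-\eta_M(\hat\pi)\ge H(\Delta-2\zeta).$$
Because the statement is simultaneous, it covers penalties tuned by evaluation in the true environment.

### 5.1 Constant loss above the critical dimension

**Theorem 2.** Fix any resampling scheme. In each case below, an example satisfying Assumption 1 with constant noise defeats the stated class with gap $\gamma/5$.

(a) If $\sqrt d\ge\sqrt{k\psi}+t+3$, the class is all monotone penalties.

(b) If $\sqrt d\ge\sqrt\psi+t+3$, the class is all nonnegative, coordinatewise nondecreasing functions of $(\|\widehat\Sigma_i\|_F)_{i\le N}$. It contains $\lambda u_F$ for every $\lambda\ge0$.

**Interpretation.** The conditions of Theorems 1 and 2 differ by only $2t+4$ in $\sqrt d$. So $u_\infty$ has the best threshold among monotone penalties, and by Lemma 2 disjoint shards have the best threshold among schemes. The examples are statistically easy: the elliptical penalty has loss $O(n^{-1/2})$ on them, by (1) and inequality (7) below.

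Yu et al. use 200 hidden units and seven models. For $d=200$, $N=7$ and $k=17$, we have $k\psi\le59.5$ under every scheme. Part (a) then applies with $t=3.4$, giving a limiting probability above $0.99$. This is a worst-case statement at those sizes and does not concern their benchmarks.

### 5.2 Isotropic noise, averaging and varying noise

The example for Theorem 2(b) has one coordinate that is much noisier than the rest. The next theorem shows that the loss still fails to vanish when all coordinates are equally noisy. It also treats $u_{\rm avg}$ and the case $h>0$.

**Theorem 3.** Fix any resampling scheme. Each of the following holds for an example satisfying Assumption 1.

(a) If $\sqrt d\ge\sqrt\psi+t+3$, an example with $\Sigma=I$ defeats the class of Theorem 2(b) with gap $\gamma/(640B^2\sqrt k)$.

(b) If $\sqrt d\ge t+4$, an example with $\Sigma=I$ defeats $\{\lambda u_{\rm avg}:\lambda\ge0\}$ with the same gap.

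(c) If $\sqrt d\ge t+4$ and $0<h\le1$, an example with $h$-flat noise defeats all monotone penalties with gap
$$\frac\gamma{16}\min\Big\{\frac h{2B},\ \frac1{80L^2d}\Big\}.$$

**Interpretation.** The maximum and the mean performed similarly in the ablation of [17]. Their guarantees differ: enough members make the maximum consistent, while no fixed number does so for the mean.

For the bootstrap, fix $t$, $k$, $\gamma$ and $d\ge(t+4)^2$, and take $N$ large. Part (c) and (4) show that the best worst-case loss of a monotone penalty, as $n\to\infty$, has order $h/\sqrt{\log N}$.

## 6 Conclusion

In the linear two-head model with constant noise, learned variance can be a valid penalty because its own estimation error measures distance from the data. With MOPO's norm and the bootstrap, this requires exponentially many models. A normalized coordinatewise maximum and disjoint shards give the optimal threshold $kN/2$.

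Our bounds are explicit in $d$, $k$ and $N$ but asymptotic in $n$, and we do not bound the sample size at which they take effect. We assume fixed features, a well-specified stochastic model, and planning in the full learned model. Members differ only through resampling. Learned features, diversity from random initialization, and misspecified deterministic dynamics remain open. Penalties based on disagreement are not monotone in our sense, so the lower bounds do not apply to them.

## Broader Impact

Low predicted variance is easily read as evidence that a model can be trusted. Our examples show that every member of an ensemble can be more confident at a badly predicted action than at the action most common in the data. Safety arguments should not rest on this signal alone.

# Appendix

## A Reminders about Gaussian measures

Here $g$ and $G$ denote standard Gaussian vectors and matrices.

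**(i) Concentration** (see, e.g., [15]). An $\ell$-Lipschitz function of $g$ exceeds its mean by $\ell t$ or more with probability at most $e^{-t^2/2}$. The same holds for the lower tail. In $\mathbb R^d$ we have $\sqrt{d-1}\le\mathbb E|g|\le\sqrt d$. A $k\times d$ matrix has $\mathbb E\|G\|_{\rm op}\le\sqrt k+\sqrt d$.

**(ii) Gordon's inequality** [5]. Let $X,Y$ be compact sets of unit vectors, and put $W(Y)=\mathbb E\max_{y\in Y}\langle g,y\rangle$. Then
$$\mathbb E\min_{x\in X}\max_{y\in Y}\langle y,Gx\rangle\ge W(Y)-W(X).$$
The min-max is a 1-Lipschitz function of $G$.

**(iii) Statistical dimension** [2]. For closed convex cones, $\delta(C)=\mathbb E|\Pi_Cg|^2$ is monotone under inclusion, additive over products, and unchanged by linear isometric embeddings. A ray has $\delta=1/2$. The values for a cone and its polar $C^\circ$ sum to the ambient dimension. If $Y$ is the set of unit vectors in a nonzero cone $C$, then $\sqrt{\delta(C)}-1\le W(Y)\le\sqrt{\delta(C)}$.

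**(iv) Total variation.** The squared Hellinger affinity of $\mathcal N(0,1)$ and $\mathcal N(z,e^y)$ is
$$\frac{\exp(-z^2/(2+2e^y))}{\cosh(y/2)}\ge\exp(-z^2/2-y^2/8).$$
Affinities multiply over coordinates, and $D_{\rm TV}^2$ is at most one minus the squared affinity. Hence, for $y,z\in\mathbb R^k$,
$$D_{\rm TV}\big(\mathcal N(0,I),\ \mathcal N(z,\operatorname{diag}e^{y})\big)\le|z|/\sqrt2+|y|/\sqrt8.\tag{5}$$

**(v) Passing to the limit.** Under convergence in distribution, the limit inferior of the probability of an open set is at least its probability under the limit law. Every event that we transfer through Lemma 1 is open.

## B Proofs

### B.1 Proof of Lemma 1

The likelihood separates over coordinates. For coordinate $j$, member $i$ minimizes the sample mean of
$$\omega_i\big[\langle v,\phi\rangle+(s'_j-\langle\theta,\phi\rangle)^2e^{-\langle v,\phi\rangle}\big].$$
Put $\xi_j=(s'_j-\mu_j)/\sigma_j$. On any compact parameter set, this loss and its first two derivatives are bounded by a constant times $\omega_i(1+\xi_j^2)$, which is square integrable.

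The excess expected loss is twice an expected Kullback–Leibler divergence. Since $\Lambda$ is invertible, it vanishes only at $(\theta_j,v_j)$. The uniform law of large numbers on $\Theta$ therefore gives consistency.

At the true parameter, the gradient is $-\omega_i\big(2\xi_j\phi/\sigma_j,\ (\xi_j^2-1)\phi\big)$ and the expected Hessian is $\operatorname{diag}(2\Lambda_j,\Lambda)$. Under these conditions, the error of a consistent M-estimator is minus the inverse Hessian times the mean gradient, up to $o_P(n^{-1/2})$ [14, Theorem 5.23]. With sums over the data,
$$V_{ij}=\frac1{\sqrt n}\sum\omega_i\frac{\xi_j^2-1}{\sqrt2}\Lambda^{-1/2}\phi+o_P(1),\qquad U_{ij}=\frac{A_j}{\sqrt n}\sum\omega_i\xi_j\frac{\Lambda_j^{-1/2}\phi}{\sigma_j}+o_P(1).$$
The $2k$ variables $\xi_j$ and $(\xi_j^2-1)/\sqrt2$ are centered, orthonormal and independent of $(s,a,\omega)$. Also $\mathbb E[\omega_i\omega_{i'}]=\langle c_i,c_{i'}\rangle$. The multivariate central limit theorem gives the stated law.

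Finally, $\Lambda_j\succeq e^{-h}\Lambda/\underline\sigma_j^2$, with equality when $h=0$. This gives the claims about $A_j$. ∎

### B.2 Proof of Lemma 2

Taking the inner product with $c_0$ shows that
$$\Big|\sum_i\alpha_ic_i\Big|\ge\sum_i\alpha_i\qquad\text{whenever all }\alpha_i\ge0.\tag{6}$$

The cone $C$ contains a ray, so $\psi\ge1/2$. Now work in the span of $C$, which has dimension at most $N$. The weights are nonnegative, so $\langle c_i,c_{i'}\rangle\ge0$ and $-C\subseteq C^\circ$. By (iii), $2\psi\le N$. For shards the $c_i$ are orthogonal, so $\psi=N/2$.

By (6), $|\Pi_Cg|\le(\max_i\langle c_i,g\rangle)_+$. Write $\langle c_i,g\rangle=g_0+Z_i$, where $g_0=\langle c_0,g\rangle$. The $Z_i$ are centered Gaussians, jointly independent of $g_0$, with variances at most $L^2-1$. With $Z=(\max_iZ_i)_+$,
$$\psi\le\mathbb E(g_0+Z)^2\le1+(L^2-1)\int_0^\infty\min\{1,\tfrac N2e^{-s/2}\}\,ds\le1+(L^2-1)(2\log N+1).$$

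For the bootstrap this gives $\psi\le2\log N+2$. For the reverse bound, take $c_i=e_0+e_i$ with $e_0,\dots,e_N$ orthonormal. Form $q$ disjoint groups of $\lfloor N/q\rfloor$ indices. In each group select the index with the largest $\langle e_i,g\rangle$, and let $y\in C$ be the average of the selected $c_i$. Then $|y|^2=1+1/q$, and for fixed $q$,
$$\sqrt\psi\ge\frac{\mathbb E\langle g,y\rangle}{\sqrt{1+1/q}}=(1+o(1))\sqrt{\frac{2\log N}{1+1/q}}.$$
Since $q$ is arbitrary, the claim follows. ∎

### B.3 Proof of Lemma 3

(a) Stack the $G_j$ into one matrix $G$. Let $Y$ be the set of unit vectors of $C^p$, a cone of statistical dimension $p\psi$. By (i)–(iii), with the stated probability, every unit $x$ has some $y\in Y$ with $\langle y,Gx\rangle\ge\rho$.

Write block $j$ of $y$ as $\sum_i\alpha_{ij}c_i$ with $\alpha_{ij}\ge0$. By (6) and Cauchy–Schwarz, $\sum_{i,j}\alpha_{ij}\le\sqrt p$. Since $\langle y,Gx\rangle=\sum_{i,j}\alpha_{ij}\langle G_j^\top c_i,x\rangle$, one of these inner products is at least $\rho/\sqrt p$.

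(b) Stack the $G_j$ and the row $f^\top$ into $G$. Let $Y$ be the set of unit vectors of $C^p\times\mathbb R_+$. Applying (ii) to $G^\top$ gives
$$\mathbb E\min_{y\in Y}|G^\top y|\ge\sqrt{d-2}-\sqrt{p\psi+\tfrac12}\ge\sqrt d-\sqrt{p\psi}-1\ge t+2.$$
The middle step uses $d\ge9$ and $p\psi\ge1/2$. So the minimum is at least 2 with the stated probability.

Every convex combination of $f$ and the $G_j^\top c_i$ equals $G^\top y$ for some $y\in C^p\times\mathbb R_+$. By (6) and Cauchy–Schwarz, this $y$ has norm at least $1/\sqrt{p+1}$. Hence the point $z$ of the convex hull nearest the origin has $|z|\ge2/\sqrt{p+1}$. The vector $-z/|z|$ has the required property. ∎

### B.4 Proof of Theorem 1

We use three open events. Each has probability at least $1-e^{-t^2/2}$ under the limit law.

**Step 1: the model error.** Let $V_i$ and $U_i$ be the $k\times d$ matrices with rows $V_{ij}$ and $U_{ij}$. By (2), (5) and convexity of total variation,
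$$D_{\rm TV}(\widehat T,T)\le Sw,\qquad S=\frac1N\sum_i\Big(\tfrac12\|V_i\|_{\rm op}+\tfrac1{\sqrt2}\|U_i\|_{\rm op}\Big).$$
In the limit, $V_i$ has independent Gaussian rows with covariance at most $L^2I$. The same holds for $U_i$ with $eL^2I$. Adding independent Gaussians to reach these covariances can only increase the expected norms, by Jensen's inequality.

Since $\frac12+\sqrt{e/2}<1.7$, the limit of $S$ has mean at most $1.7L(\sqrt k+\sqrt d)$. It is also $1.7L$-Lipschitz in the underlying Gaussians. Our first event is $S<2L(\sqrt k+\sqrt d+t)$, on which
$$D_{\rm TV}(\widehat T,T)\le2L(\sqrt k+\sqrt d+t)\,w.\tag{7}$$
This step does not use the condition $\rho>0$.

**Step 2: an upper bound on the penalty.** Our second event is $\sqrt2|V_{ij}|<B$ for all $i,j$. Its probability follows from (i) and a union bound. On it, $y_{ij}:=\sqrt2\langle V_{ij},x\rangle$ satisfies $|y_{ij}|\le Bw$.

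Let $\kappa_j=\sigma_j^4(s_\circ,a_\circ)/\|\Sigma(s_\circ,a_\circ)\|_F^2$. These weights sum to one. By (2) and flatness, $u/u_0$ is within a factor $e^{\pm h_n}$ of
$$\max_{i,j}e^{y_{ij}}\quad\text{for }u_\infty,\qquad\qquad\max_i\Big(\sum_j\kappa_je^{2y_{ij}}\Big)^{1/2}\quad\text{for }u_F.\tag{8}$$
Both expressions are at most $e^{Bw}$. This proves the right inequality in (3).

**Step 3: a lower bound on the penalty.** For $u_\infty$, our third event is
$$\min_{|x|=1}\max_{i,j}\sqrt2\langle V_{ij},x\rangle>\rho/\sqrt k.$$
Its probability follows from Lemma 3(a) with $p=k$.

For $u_F$, put $\bar V_i=\sum_j\kappa_jV_{ij}/|\kappa|$. These vectors converge jointly to $G^\top c_i$ for a single standard Gaussian matrix $G$. Our third event is then $\min_{|x|=1}\max_i\sqrt2\langle\bar V_i,x\rangle>\rho$, and Lemma 3(a) applies with $p=1$. By Jensen's inequality and $|\kappa|\ge k^{-1/2}$, the second expression in (8) is at least
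$$\exp\Big(\max_i\sum_j\kappa_jy_{ij}\Big)\ge e^{\rho w/\sqrt k}.$$

In both cases $e^{h_n}u/u_0\ge e^{\rho w/\sqrt k}\ge1+\rho w/\sqrt k$. Thus $\tilde u$ is at least the right side of (7), which completes (3).

The penalties $\lambda u$ and $\gamma H\tilde u$ differ by a constant, so (1) applies. Under the last hypothesis of the theorem, $w\le R/\sqrt n$ at the reference pair and along every rollout of $\pi$. This gives (4). ∎

### B.5 A reduction for the lower bounds

For Theorem 3(c) only, we modify the example. The actions lie in $\mathbb R^{d-2}$, the behavior policy uses $\{\pm\sqrt2\}^{d-2}$, and $\phi=(1,\mathbf 1\{a\ne0\},a)$. The next state is $\mathcal N(0,I)$ if $a=0$ and $\mathcal N(0,e^{-h}I)$ otherwise. This satisfies Assumption 1 with $h$-flat noise. We will use $J=(0,\infty)$ in this example.

In every example, the true probability that the first coordinate lands in $J$ does not depend on the action. Let $\widehat P(a)$ be this probability under $\widehat T$. Both $\widehat P$ and the penalty depend only on $a$.

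**Lemma 4.** Suppose some $a\ne0$ satisfies $b(a)\le b(0)$ and $\widehat P(a)\ge\widehat P(0)+4\Delta/\gamma$. Then every $\zeta$-optimal policy loses at least $H(\Delta-2\zeta)$.

*Proof.* Up to a constant, the penalized return is $\sum_\ell\gamma^\ell\,\mathbb E\,q(a_\ell)$, where
$$q(a)=\Delta\mathbf 1\{a=0\}+\tfrac\gamma2\widehat P(a)-b(a).$$
Its supremum is $H\sup q$, and the hypothesis gives $\sup q\ge q(0)+\Delta$. So a $\zeta$-optimal policy plays $0$ with probability at most $\zeta/\Delta$ when $s\sim P_0$.

In the true MDP, the law of the state at every step is at most $2P_0$. The policy is stationary, so it plays $0$ with probability at most $2\zeta/\Delta$ at each step. Every other action loses exactly $\Delta$. ∎

In each example, $\Lambda$ and $A_j$ are block diagonal, and their blocks for the coordinates of $a$ are identity matrices. Let $V'_{ij}$ and $U'_{ij}$ denote the corresponding blocks of $V_{ij}$ and $U_{ij}$. Their limit law does not depend on the noise levels.

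For an action $a=\sqrt n\,\alpha\ne0$, put
$$y_{ij}=\sqrt2\langle V'_{ij},\alpha\rangle,\qquad z_i=\langle U'_{i1},\alpha\rangle.$$
By (2),
$$\log\frac{\hat\sigma_{ij}^2(a)}{\underline\sigma_j^2}=y_{ij}+o_P(1),\qquad\frac{\hat\mu_{i1}(a)}{\underline\sigma_1}=z_i+o_P(1),\tag{9}$$
where the $o_P(1)$ terms do not depend on $\alpha$. At $a=0$, all learned means and variances converge in probability to the true ones. It remains to find an $\alpha$ that satisfies Lemma 4.

### B.6 Proof of Theorem 2

Take $J=\{z:|z|>2\}$ and $\Delta=\gamma/5$. Then $\widehat P(0)<0.05$ with probability tending to one. If $y_{i1}<-1$ and $|z_i|>5$ for all $i$, then (9) gives $\widehat P(a)>0.99$, outside an event of vanishing probability. This exceeds the gain $4\Delta/\gamma=0.8$ required by Lemma 4.

(a) Take $\Sigma=I$. Consider the open event that some $\alpha$ has $y_{ij}<-1$ and $|z_i|>5$ for all $i,j$. Under the limit law, Lemma 3(b) with $p=k$ gives an $\alpha$ with all $y_{ij}<0$. The $U'_{i1}$ are almost surely nonzero, so a small perturbation also makes every $z_i$ nonzero. Scaling $\alpha$ up then shows that the event has probability at least $1-e^{-t^2/2}$.

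On this event, apart from a vanishing probability, every learned variance is smaller at $a$ than at $0$. Hence $b(a)\le b(0)$ for every monotone penalty, and Lemma 4 applies.

(b) For $Q>0$, let $\mathcal E_Q$ be the open event that some $\alpha$ has
$$y_{i1}<-1,\qquad|z_i|>5,\qquad y_{ij}<Q\qquad\text{for all }i,j.$$
These events increase with $Q$. The argument of (a), with $p=1$ and only the first coordinate, shows that their union has probability at least $1-e^{-t^2/2}$ under the limit law. Fix $Q$ so that $\mathcal E_Q$ has probability at least $1-2e^{-t^2/2}$. This choice does not depend on $\Sigma$.

Now take $\Sigma=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$ with $k\varepsilon^2e^{2Q}\le1/2$. On $\mathcal E_Q$, for all $i$,
$$\|\widehat\Sigma_i(a)\|_F^2\le e^{-2}+\tfrac12+o_P(1),\qquad\|\widehat\Sigma_i(0)\|_F^2\ge1-o_P(1).$$
So $b(a)\le b(0)$ throughout the class, and Lemma 4 applies. ∎

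### B.7 Proof of Theorem 3

Take $J=(0,\infty)$, so that $\widehat P(0)=1/2+o_P(1)$. We will choose $\alpha=\tau\alpha_0$ with $|\alpha_0|=1$, and set $\Delta=\gamma\tau/16$.

We use two open events in all three parts:
$$\max_{i,j}\sqrt2|V'_{ij}|<B,\qquad\frac1N\sum_i\big(|U'_{i1}|^2+2|V'_{i1}|^2\big)<10L^2d.\tag{10}$$
Each has probability at least $1-e^{-t^2/2}$ under the limit law. The first was treated in B.4. For the second, the square root of the left side has mean at most $L\sqrt{3d}$ and is $\sqrt2L$-Lipschitz. The claim follows from (i), because $t\le\sqrt d$ and $(\sqrt3+\sqrt2)^2<10$.

**The predicted gain.** Let $\bar U=\frac1N\sum_iU'_{i1}$. In the limit, $\bar U$ is independent of the $V'_{ij}$. It equals a standard Gaussian vector multiplied by $|\frac1N\sum_ic_i|$, which is at least 1 by (6).

Let $\Phi$ be the standard normal distribution function. For $|y|\le1$ and all real $z$,
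$$\Phi(ze^{-y/2})\ge\tfrac12+\frac z{\sqrt{2\pi}}-(z^2+y^2).$$
This follows from Taylor's theorem, using $|\Phi''|\le1/4$ and $|e^{-y/2}-1|\le|y|$.

Suppose that
$$\langle\bar U,\alpha_0\rangle>1,\qquad\tau\le\min\Big\{\frac1B,\ \frac1{80L^2d}\Big\}.\tag{11}$$
Then (9) and (10) give
$$\widehat P(a)-\widehat P(0)\ge\frac\tau{\sqrt{2\pi}}-10L^2d\,\tau^2-o_P(1)\ge0.27\,\tau-o_P(1).$$
Outside an event of vanishing probability, this exceeds the required gain $4\Delta/\gamma=\tau/4$. In each part, one further open event will provide (11) and $b(a)\le b(0)$.

**(a)** Set $\tau=1/(40B^2\sqrt k)$. This meets the bound in (11), since $B^2\ge2L^2d$. Let $\bar V_i=k^{-1/2}\sum_jV'_{ij}$. Apply Lemma 3(b) with $p=1$ and with $f$ a negative multiple of $\bar U$. With limiting probability at least $1-e^{-t^2/2}$, some unit $\alpha_0$ has
$$\langle\bar U,\alpha_0\rangle>1,\qquad\langle\bar V_i,\alpha_0\rangle<-1\quad\text{for all }i.$$
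For each $i$, the numbers $y_{ij}$ then lie in $[-B\tau,B\tau]$, and their mean over $j$ is below $-\tau\sqrt{2/k}$. Hoeffding's lemma gives
$$\frac1k\sum_je^{2y_{ij}}\le\exp\big(-2\tau\sqrt{2/k}+2B^2\tau^2\big)\le e^{-2\tau/\sqrt k}<1.\tag{12}$$
By (9), every member has a smaller Frobenius norm at $a$ than at $0$, outside an event of vanishing probability.

**(b)** Use the same $\tau$. In the limit, $\bar V=\frac1N\sum_i\bar V_i$ is a standard Gaussian vector multiplied by a number that is at least 1. Apply Lemma 3(b) with $p=1$ to the one-member scheme $\omega\equiv1$, which has $\psi=1/2$. It gives a unit $\alpha_0$ with $\langle\bar U,\alpha_0\rangle>1$ and $\langle\bar V,\alpha_0\rangle<-1$.

Inequality (12) now holds for the average over both $i$ and $j$. By Jensen's inequality,
$$u_{\rm avg}(a)\le\sqrt k\,e^{-\tau/\sqrt k}+o_P(1),\qquad\text{whereas}\qquad u_{\rm avg}(0)=\sqrt k+o_P(1).$$

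**(c)** Use the modified example, with $\tau=\min\{h/(2B),\,1/(80L^2d)\}$. Here $\bar U\in\mathbb R^{d-2}$ and $\sqrt{d-3}-t>1$. By (i), $|\bar U|>1$ with limiting probability at least $1-e^{-t^2/2}$. Taking $\alpha_0=\bar U/|\bar U|$ gives (11).

By (9) and (10), every learned log-variance at $a$ is at most
$$-h+B\tau+o_P(1)\le-h/2+o_P(1).$$
At $0$, every learned log-variance is $o_P(1)$. So $b(a)\le b(0)$ for every monotone penalty, outside an event of vanishing probability.

In each part, three open events were used, and Lemma 4 gives the stated gap with $t$-confidence. ∎
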